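\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\bl}{\mathrm{bl}}

\title{On Submodular Prophet Inequalities and Lossless Online Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the submodular prophet inequality problem, independent random items arrive online, and a feasible subset must be chosen to maximize a non-negative submodular function. Chekuri and Livanos reduced this problem to greedy Online Contention Resolution Schemes (OCRSs), even when the order is chosen by an almighty adversary who knows all realizations and all random coins. Their bound, and its improvement by Qiu and Singla, lose a factor of $4$ in the rounding step when the function is not monotone.

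We remove this loss. Every OCRS that is $(b,c)$-selectable against the almighty adversary, greedy or not, retains a $c$ fraction of the multilinear extension of every non-negative submodular function. This gives a polynomial-time $(c\,be^{-b}-\varepsilon)$-competitive algorithm, which improves the best previous bound by a factor between $2.32$ and $4$. We then go beyond OCRSs for matroid and knapsack constraints by using static prices, whose computation we do not make efficient. For matroids, against the same adversary, the ratio rises from $1/20.1$ to $1/5.35$ for general functions, and from $1/5.02$ to $1/3.44$ for monotone functions.
\end{abstract}

\section{Introduction}

A prophet inequality compares two decision makers who face the same independent random rewards. One sees the rewards in sequence and must accept or reject each on arrival. The other, the prophet, sees all of them first. When one reward may be kept, the online player can secure half of the prophet's expected value \cite{KS}. The same is true when the accepted set must be independent in a matroid and rewards add up \cite{KW}. This paper concerns rewards that combine in a submodular way.

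\medskip\noindent{\bf Submodular Prophet Inequalities:}
The Submodular Prophet Inequality (SPI) problem is due to Rubinstein and Singla \cite{RS}. There is a set $N=[n]$ of days and a downward-closed family $\cI\subseteq 2^N$. Day $i$ brings a random item $X_i$ from a finite set $U_i$. The sets $U_i$ are disjoint, and the $X_i$ are independent with known distributions. A non-negative submodular function $f$ is given on $U=\bigcup_iU_i$. An algorithm accepts or rejects each item on arrival, keeps its set of accepted days in $\cI$, and earns the $f$-value of its items. It is $\alpha$-competitive if its expected value is at least $\alpha$ times
\[
\opt=\E\Big[\max_{S\in\cI}f(\{X_i:i\in S\})\Big].
\]
Throughout, the order of the days is chosen by an \emph{almighty} adversary, who knows every $X_i$ and every random coin of the algorithm.

Rubinstein and Singla obtained a constant ratio for matroids. Chekuri and Livanos \cite{CL} treated every constraint with a $(b,c)$-selectable greedy OCRS (see Section~\ref{sec:prelim}). Up to an arbitrarily small error, their main theorem gives the ratio $ce^{-b}(1-e^{-b})$ for monotone $f$, and a quarter of this for general $f$. Qiu and Singla \cite[Theorem 1.6]{QS} improved the two ratios to
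\[
c\,(1-e^{-b})\qquad\text{and}\qquad \frac c4\,(1-e^{-b}).
\]
To our knowledge, these are the best published bounds against the almighty adversary.

\medskip\noindent{\bf Motivation and technical challenges:}
Two obstacles limit these bounds. The first is the factor $4$, which comes from the rounding theorem of Feldman, Svensson and Zenklusen \cite[Theorem 1.10]{FSZ}. When $f$ is not monotone, the adversary can do harm by getting an element \emph{accepted}. Offline, one prunes the solution in a fixed order \cite{CVZ}, but an online algorithm does not control the order. The remedy in \cite{FSZ} is to discard each accepted element with probability $1/2$. That paper avoids the loss only for weaker adversaries, and reports no improvement for greedy OCRSs even when the adversary sees only the past.

The second obstacle is that an OCRS must protect each element separately, which is costly against an almighty adversary. No greedy OCRS for general matroids can make $c(1-e^{-b})$ exceed $1/4$ (Remark~\ref{rem:barrier}).

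\subsection{Our contributions}

\paragraph{Lossless rounding:}
Our first theorem shows that neither pruning nor discarding is needed. Let $F$ denote the multilinear extension of $f$.

\begin{theorem}\label{thm:round}
Consider an OCRS for a polytope $P$ that is $(b,c)$-selectable against the almighty adversary. Run it on $x\in bP$, showing it only the active elements, and let $A$ be its output. For every non-negative submodular $f:2^N\to\R_{\ge0}$,
\[
\E\Big[\min_{\text{\rm arrival orders}}f(A)\Big]\ \ge\ c\,F(x).
\]
\end{theorem}

A greedy OCRS ignores inactive elements, so it is run unchanged and never evaluates $f$. The factor $c$ is best possible: for $f(S)=|S\cap\{i\}|$, the inequality is the selectability guarantee for $i$.

\paragraph{Submodular Prophet Inequality:}
Put
\[
\gamma(b)=1-e^{-b}\ \text{ if $f$ is monotone},\qquad \gamma(b)=be^{-b}\ \text{ for general $f$}.
\]

\begin{theorem}\label{thm:main}
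Suppose $\cI$ has a solvable relaxation with an OCRS that is $(b,c)$-selectable against the almighty adversary; any $(b,c)$-selectable greedy OCRS qualifies. For every $\varepsilon>0$, SPI has a $(c\,\gamma(b)-\varepsilon)$-competitive algorithm against the almighty adversary. Given a value oracle for $f$, the algorithm runs in randomized polynomial time if the OCRS does.
\end{theorem}

For general $f$, this multiplies the bound of \cite{QS} by $4b/(e^b-1)$, which lies between $2.32$ and $4$ for all $b\in(0,1]$. For monotone $f$, it extends that bound to schemes that are not greedy. Our last theorem overcomes the second obstacle and also improves the monotone case.

\begin{theorem}\label{thm:matroid}
Against the almighty adversary, SPI admits the following competitive ratios.
\begin{itemize}
\item For every matroid: $1/3.44$ for monotone $f$, and $1/5.35$ for general $f$.
\item For every knapsack constraint: $1/7.37$ for monotone $f$, and $1/9.63$ for general $f$.
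\end{itemize}
\end{theorem}

The online phase in Theorem~\ref{thm:matroid} is a greedy rule. Its parameters come from a fixed-point theorem, and we do not claim that they can be found in polynomial time. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|cccc|ccc|}
\hline
 & \multicolumn{4}{c|}{General submodular} & \multicolumn{3}{c|}{Monotone submodular}\\
Constraint & \cite{CL} & \cite{QS} & Thm.~\ref{thm:main} & Thm.~\ref{thm:matroid} & \cite{CL} & \cite{QS} & Thm.~\ref{thm:matroid}\\
\hline\hline
Uniform, rank $k\to\infty$ & 1/17.2 & 1/6.33 & \textbf{1/2.72} & & 1/4.3 & 1/1.58 & \\
Matroid & 1/30 & 1/20.1 & \textbf{1/6.21} & \textbf{1/5.35} & 1/7.4 & 1/5.02 & \textbf{1/3.44}\\
Matching & 1/38 & 1/27 & \textbf{1/8.16} & & 1/9.5 & 1/6.75 & \\
Knapsack & 1/70 & 1/53.6 & \textbf{1/15.4} & \textbf{1/9.63} & 1/17.5 & 1/13.4 & \textbf{1/7.37}\\
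$k$ matroids, $k\to\infty$ & $1/(4ek)$ & $1/(4ek)$ & $\boldsymbol{1/(ek)}$ & & $1/(ek)$ & $1/(ek)$ & \\
\hline
\end{tabular}
\caption{Competitive ratios against the almighty adversary. The entries for \cite{QS} optimize $b$ in their formula. The last row omits factors $1-o(1)$.}
\label{tab}
\end{table}

\subsection{Brief overview of technical ideas}

\emph{Rounding:}
The standard analysis of contention resolution \cite{BKNS,CVZ} divides the value of the active set among its elements, giving each its marginal value in a fixed order. An element's share and its chance of acceptance both fall as the active set grows, so the two are positively correlated. For non-monotone $f$ the argument fails because marginal values can be negative. We instead divide the value according to the minimum-norm base of $f$ on the active set. These shares also fall as the active set grows, and they are non-negative whenever $f$ is.

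\smallskip\noindent\emph{Prices:}
For additive rewards on a matroid, Abdi, Banihashem, Hajiaghayi and Mittal \cite{ABHM} obtain the ratio $1/2$ against the almighty adversary. They split each reward into a price and a surplus, so that the prices collected pay for the surplus of the blocked elements. We follow this plan. The new difficulty is that an item's value depends on items not yet seen, and may turn out to be below its price. We measure both the surplus and this deficit by the shares of $f$ minus the prices. We keep the deficit small by activating only items that the prophet values well enough relative to their price.

\subsection{Other related work}

The minimum-norm base is Fujishige's lexicographically optimal base \cite{Fuj}. In game theory it is the egalitarian solution of Dutta and Ray \cite{DR}, whose cross-monotonicity is known \cite{Dutta,JV}. Our contribution is its use in contention resolution. We reprove the facts we need, since we apply them to functions that are neither monotone nor non-negative.

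Matroid prices based on principal partitions were developed by Kalantarzadeh and Pashkovich \cite{KP} and by MacRury, Nuti and Vondr\'ak \cite{MNV}. The latter also match prices to surpluses through a fixed point. These results, like \cite{ABHM}, concern additive rewards. Separating large from small knapsack items, and pricing the small ones by size, are standard ideas \cite{FSZ,DFKL}. The fractional step of Theorem~\ref{thm:main} is the Measured Continuous Greedy algorithm \cite{FNS}, analyzed as in \cite{ASW,AW}.

\paragraph{Organization:}
Section~\ref{sec:prelim} defines OCRSs and shares. Section~\ref{sec:spi} treats fractional solutions. Section~\ref{sec:round} proves the three theorems, and Section~\ref{sec:conc} lists open questions. The appendices prove the auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}

We write $g(e\mid S)=g(S+e)-g(S)$, $y(S)=\sum_{e\in S}y_e$, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. As in \cite{CL}, we assume $f(\emptyset)=0$. The random set $R(x)$ contains each element $e$ independently with probability $x_e$, and $F(x)=\E f(R(x))$. We use Harris's inequality \cite{Harris}: if $\phi$ and $\psi$ are non-increasing set functions, then $\E[\phi(R(x))\psi(R(x))]\ge\E\phi(R(x))\cdot\E\psi(R(x))$.

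A \emph{relaxation} of $\cI$ is a downward-closed polytope $P\subseteq[0,1]^N$ that contains the indicator vector of every set in $\cI$. It is \emph{solvable} if linear functions can be optimized over it in polynomial time.

\begin{definition}[OCRS]\label{def:ocrs}
An OCRS receives $x$ and has a random seed $\omega$, independent of the set $Z=R(x)$ of \emph{active} elements. It learns one element at a time whether that element is active. It accepts some active elements irrevocably, keeping the accepted set in $\cI$. It is \emph{$(b,c)$-selectable against the almighty adversary} if, for every $x\in bP$ and every order chosen as a function of $(Z,\omega)$, each $i$ is accepted with probability at least $cx_i$. Here $b,c\in(0,1]$.
\end{definition}

A \emph{greedy} OCRS draws a non-empty downward-closed family $\cF\subseteq\cI$. It accepts an active element whenever the accepted set stays in $\cF$, so its output is a maximal subset of $Z$ in $\cF$. Define the set of \emph{blocked} elements by
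\[
\bl(Z)=\{i\in N:\ A+i\notin\cF\text{ for some }A\subseteq Z-i\text{ with }A\in\cF\}.
\]
Whether $i\in\bl(Z)$ does not depend on whether $i\in Z$, and an active element that is not blocked is accepted in every order. In \cite{FSZ,CL,QS}, a greedy OCRS is called $(b,c)$-selectable if $\Pr[i\notin\bl(Z)]\ge c$ for all $i$ and all $x\in bP$. Such a scheme therefore satisfies Definition~\ref{def:ocrs}.

Now let $g$ be any real-valued submodular function with $g(\emptyset)=0$. For a subset $R$ of its ground set, the base polytope is
\[
B(g,R)=\{y\in\R^R:\ y(S)\le g(S)\text{ for all }S\subseteq R,\ \ y(R)=g(R)\}.
\]
The next two lemmas are proved in Appendix~\ref{app:shares}.

\begin{lemma}[\cite{Fuj}]\label{lem:level}
For positive weights $u$, the function $\sum_e y_e^2/u_e$ has a unique minimizer $y$ in $B(g,R)$, and $y$ is continuous in $u$. Every level set $L=\{e\in R:y_e/u_e\le\theta\}$ satisfies $y(L)=g(L)$.
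\end{lemma}

\begin{definition}[Shares]
The vector of \emph{shares} $s^g(R)$ is the point of $B(g,R)$ of least Euclidean norm.
\end{definition}

\begin{lemma}\label{lem:shares}
The shares have the following properties.
\begin{enumerate}
\item[(a)] $\sum_{e\in S}s^g_e(R)\le g(S)$ for all $S\subseteq R$, with equality for $S=R$.
\item[(b)] $\sum_{e\in R}s^g_e(R)^-=-\min_{S\subseteq R}g(S)$. In particular, $s^g(R)\ge0$ if $g$ is non-negative.
\item[(c)] If $e\in R\subseteq R'$, then $s^g_e(R')\le s^g_e(R)$.
\item[(d)] For a modular function $t$, the vector $s^{g-t}(R)$ is continuous in $t$.
\end{enumerate}
\end{lemma}

\section{Submodular Prophet Inequality Problem}\label{sec:spi}

For $e\in U_i$, let $D_e=\Pr[X_i=e]$. We delete items with $D_e=0$ and days with $\{i\}\notin\cI$. The prophet can then always take day $i$ alone, so
\begin{equation}\label{eq:single}
\sum_{e\in U_i}D_e\,f(\{e\})\le\opt\qquad\text{for every }i\in N.
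\end{equation}
Let $O\subseteq U$ be the random set of items chosen by the prophet. Then $\E f(O)=\opt$ and $\Pr[e\in O]\le D_e$.

\paragraph{Algorithmic approach:}
Both of our algorithms first choose a vector $z\in\R^U$ with $0\le z\le D$, together with a selection rule on the days. When day $i$ arrives with $X_i=e$, they do the following.
\begin{enumerate}
\item Declare day $i$ and item $e$ \emph{active} with probability $z_e/D_e$, using an independent coin assigned to day $i$.
\item If day $i$ is active, pass it to the selection rule, and take $e$ if the rule accepts $i$.
\end{enumerate}
Let $Z$ be the set of active days and $R_z$ the set of active items. Neither depends on the order. The set $Z$ is distributed as $R(x)$, where $x_i=z(U_i)$. The set $R_z$ has at most one item per day, so it differs from $R(z)$. The following observation deals with this correlation.

\begin{observation}\label{obs:labels}
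There are random labels $Y=(Y_i)_{i\in N}$, with $Y_i\in U_i$, such that $Y$ is independent of $Z$ and $R_z=\{Y_i:i\in Z\}$.
\end{observation}
\begin{proof}
If $i$ is active, let $Y_i=X_i$. Otherwise draw $Y_i$ afresh, equal to $e$ with probability $z_e/x_i$; if $x_i=0$, use any fixed item. The law of $Y_i$ does not depend on whether $i$ is active, and different days are independent.
\end{proof}

\subsection{A relaxation of the prophet's problem}

Given a solvable relaxation $P$ of $\cI$, we use the polytope of \cite{CL}:
\[
Q=\{z\in\R^U:\ 0\le z\le D,\ \ (z(U_i))_{i\in N}\in P\}.
\]
It is downward-closed and contains the vector $(\Pr[e\in O])_{e\in U}$. It is solvable by the equivalence of separation and optimization \cite{GLS}.

\subsection{Fractional solution and correlation gap}

The two lemmas below are essentially known; Appendix~\ref{app:frac} gives proofs. Part (a) of the first is a case of submodular dominance \cite{QS}. Part (b) is a Poisson form of the sampling argument that \cite{CVZ,CL} use to bound the correlation gap.

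\begin{lemma}\label{lem:compare}
Let $g:2^U\to\R$ be submodular.
\begin{enumerate}
\item[(a)] $\E g(R_z)\ge\E g(R(z))$ whenever $0\le z\le D$.
\item[(b)] Let $W_1,W_2,\dots$ be independent copies of a random set $W\subseteq U$. Let $J$ be an independent Poisson variable with mean $b$, and put $z_e=1-\exp(-b\Pr[e\in W])$. Then $\E g(R(z))\ge\E g(W_1\cup\dots\cup W_J)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{FNS,ASW,AW}]\label{lem:mcg}
For $b\in(0,1]$ and $\varepsilon>0$, a randomized polynomial-time algorithm finds $z\in bQ$ with $\E F(z)\ge(\gamma(b)-\varepsilon)\,\opt$.
\end{lemma}

\begin{remark}
For general $f$, one cannot replace $be^{-b}$ by $1-e^{-b}$ in Theorem~\ref{thm:main}. Take no constraint, so that $b=c=1$. Day 1 always brings $v$. Day 2 brings $w$ with probability $\eta$, and otherwise an item that does not affect $f$. Let $f(\{v\})=1$, $f(\{w\})=1/\eta$ and $f(\{v,w\})=0$. If day 1 comes first, every algorithm earns at most $1$ in expectation, while $\opt=2-\eta$.

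The July 2021 version of \cite{CL} obtains its factor $1-e^{-b}$ by splitting items into interchangeable copies. This step need not preserve submodularity when $f$ is not monotone: if $f(e\mid S)<0$, the marginal value of one copy of $e$ rises to zero once another copy is added. We do not use this step. Table~\ref{tab} lists the earlier bounds as they were stated.
\end{remark}

\section{Rounding the fractional solution}\label{sec:round}

\subsection{Rounding with an OCRS}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Ignore elements with $x_i=0$. For $T\subseteq N-i$, call $i$ \emph{safe} for $(T,\omega)$ if the following holds. Whenever the scheme with seed $\omega$ is shown a sequence of distinct elements of $T$ and then $i$, all of them active, it accepts $i$. The sequence need not exhaust $T$, so
\[
q_i(T)=\Pr_\omega[\,i\text{ is safe for }(T,\omega)\,]
\]
is non-increasing in $T$.

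Fix $i$ and consider this adversary: if $i\in Z$ and $i$ is not safe for $(Z-i,\omega)$, it starts with a sequence that makes the scheme reject $i$. Against it, $i$ is accepted with probability at most $x_i\,\E q_i(Z-i)$. Selectability therefore gives
\begin{equation}\label{eq:safe}
\E q_i(Z-i)\ge c.
\end{equation}

In every order, the output $A$ is a subset of $Z$ that contains each $i\in Z$ that is safe for $(Z-i,\omega)$. The shares of $f$ are non-negative by Lemma~\ref{lem:shares}(b). Hence, by Lemma~\ref{lem:shares}(a),
\[
f(A)\ \ge\ \sum_{i\in A}s^f_i(Z)\ \ge\ \sum_{i\in Z}s^f_i(Z)\cdot\mathbf 1[\,i\text{ is safe for }(Z-i,\omega)\,].
\]
The right side does not depend on the order. Its expectation is $\sum_ix_i\,\E[s^f_i(Z+i)\,q_i(Z-i)]$. Both factors in this expectation are non-increasing functions of $Z-i$, the first by Lemma~\ref{lem:shares}(c). By Harris's inequality and \eqref{eq:safe}, the sum is at least
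\[
c\sum_ix_i\,\E s^f_i(Z+i)\ =\ c\,\E\sum_{i\in Z}s^f_i(Z)\ =\ c\,\E f(Z)\ =\ c\,F(x).\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:round} also holds if $f(\emptyset)>0$. Lowering $f(\emptyset)$ to $0$ preserves submodularity, and the value removed is collected in full because $Z=\emptyset$ forces $A=\emptyset$. The proof also applies to an offline monotone contention resolution scheme $\pi$, with $q_i(T)=\Pr[i\in\pi(T+i)]$. So the pruning step of \cite{CVZ} can be omitted.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $z\in bQ$ by Lemma~\ref{lem:mcg}, and condition on it. Then $z\le D$, and $x=(z(U_i))_i$ lies in $bP$. Use the OCRS for $x$ as the selection rule.

Condition also on the labels $Y$ of Observation~\ref{obs:labels}; this does not change the law of $(Z,\omega)$. The function $f_Y(S)=f(\{Y_i:i\in S\})$ is non-negative and submodular on $N$, and the algorithm earns $f_Y(A)$. By Theorem~\ref{thm:round}, its conditional expected value under the worst order is at least $c\,\E[f_Y(Z)\mid Y]$. Averaging over $Y$ gives $c\,\E f(R_z)$, which is at least $c\,F(z)$ by Lemma~\ref{lem:compare}(a). Averaging over $z$ completes the proof.
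\end{proof}

The entries for Theorem~\ref{thm:main} in Table~\ref{tab} use the greedy OCRSs of \cite{FSZ}, which are efficient up to an arbitrarily small loss in $c$:
\begin{itemize}
\item matroids: $c=1-b$, at $b=0.38$;
\item matchings: $c=e^{-2b}$, at $b=1/3$;
\item knapsacks: $c=(1-2b)/(2-2b)$, at $b=0.26$;
\item intersections of $k$ matroids: $c=(1-b)^k$, at $b=1/(k+1)$.
\end{itemize}
For the uniform matroid of rank $k$, take $\cF=\cI$ and $b=1-k^{-1/3}$. A Chernoff bound gives $c=1-o(1)$.

\subsection{Rounding with prices}

The following definition isolates the property of matroids used in \cite{ABHM}.

\begin{definition}[Priced constraint]
The family $\cI$ is \emph{$\kappa$-priced} if every $u\in\R_{>0}^N$ can be assigned prices $t\in\R^N_{\ge0}$, continuous in $u$, and a non-empty downward-closed family $\cF\subseteq\cI$, such that:
\begin{enumerate}
\item[(P1)] $t(S)\le\kappa\,u(N)$ for every $S\in\cI$;
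\item[(P2)] $t(A)\ge u(\bl(Z))$ for every $Z\subseteq N$ and every maximal subset $A$ of $Z$ in $\cF$.
\end{enumerate}
\end{definition}

Fix $z$ and $u$, and let $t$ and $\cF$ be assigned to $u$. Give each item the price of its day. For $R\subseteq U$, define
\[
h(R)=f(R)-t(R),\qquad \chi_i(R)=\sum_{e\in R\cap U_i}s^h_e(R)^+,\qquad \Delta(R)=-\min_{S\subseteq R}h(S).
\]
We call $\chi_i$ the \emph{surplus} of day $i$, and $\Delta$ the \emph{deficit}. By Lemma~\ref{lem:shares}(a,b),
\begin{equation}\label{eq:balance}
\sum_{i\in N}\chi_i(R)=h(R)+\Delta(R).
\end{equation}
The function $-\Delta$ is submodular. Indeed, if $S\subseteq R$ and $S'\subseteq R'$ attain the two minima, then
\[
h(S)+h(S')\ge h(S\cup S')+h(S\cap S')\ge-\Delta(R\cup R')-\Delta(R\cap R').
\]

\begin{lemma}\label{lem:price}
Suppose $u_i\ge\E\chi_i(R_z)$ for every $i$. If active days are accepted greedily in $\cF$, the expected value under the worst order is at least $\E h(R_z)$.
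\end{lemma}
\begin{proof}
Let $A\subseteq R_z$ be the set of items taken in any order. It includes the item of every active day that is not blocked. By Lemma~\ref{lem:shares}(a,b) and (P2),
\begin{equation}\label{eq:point}
f(A)\ \ge\ t(A)+\sum_{e\in A}s^h_e(R_z)\ \ge\ u(\bl(Z))+\sum_{i\notin\bl(Z)}\chi_i(R_z)-\Delta(R_z).
\end{equation}
The right side does not depend on the order.

Let $\beta_i=\Pr[i\in\bl(Z)]$. Condition on the labels $Y$ and on whether $i$ is active. The probability that $i$ is blocked is still $\beta_i$. Both $\mathbf 1[i\notin\bl(Z)]$ and $\chi_i(R_z)$ are now non-increasing functions of $Z-i$, the latter by Lemma~\ref{lem:shares}(c). Applying Harris's inequality and removing the conditioning gives
\[
\E\big[\chi_i(R_z)\,\mathbf 1[i\notin\bl(Z)]\big]\ge(1-\beta_i)\,\E\chi_i(R_z).
\]
Also $\E u(\bl(Z))=\sum_i\beta_iu_i\ge\sum_i\beta_i\,\E\chi_i(R_z)$. So the right side of \eqref{eq:point} has expectation at least $\sum_i\E\chi_i(R_z)-\E\Delta(R_z)$. By \eqref{eq:balance}, this equals $\E h(R_z)$.
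\end{proof}

It remains to choose $z$ and $u$ together so that $\E h(R_z)$ is large.

\begin{theorem}\label{thm:priced}
Let $\cI$ be $\kappa$-priced, let $b\in(0,1]$ and $\lambda\ge1$, and let $J$ be Poisson with mean $b$. Put $\gamma=\gamma(b)$. Put $d=\E(J-\lambda)^+$ for monotone $f$, and $d=b-be^{-b}$ for general $f$. If $\kappa d<1$, then for every $\varepsilon>0$, SPI has a $(\rho-\varepsilon)$-competitive algorithm against the almighty adversary, where
\[
\rho=\frac{\gamma}{1+\kappa K},\qquad K=\max\Big\{\lambda\gamma,\ \frac{b}{1-\kappa d}\Big\}.
\]
\end{theorem}
\begin{proof}
Assume $\opt>0$. Let $\delta=\varepsilon\,\opt/n$, and let $\xi$ be uniform on $[0,\delta]$ and independent of $O$.

\smallskip\noindent\emph{The activation vector.}
Given $u$ and its prices $t$, define
\[
W=\{e\in O:\ s^f_e(O)\ge\lambda t_e+\xi\},\qquad z_e=1-\exp(-b\Pr[e\in W]).
\]
Then $z_e\le\Pr[e\in O]\le D_e$. Lemma~\ref{lem:shares}(a), applied to $O$, gives
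\begin{equation}\label{eq:W}
f(S)\ge\lambda\,t(S)\ \text{ for all }S\subseteq W,\qquad f(W)\ge f(O)-\lambda\,t(O\setminus W)-n\delta.
\end{equation}

\smallskip\noindent\emph{The fixed point.}
Consider the map $u\mapsto(\delta+\E\chi_i(R_z))_{i\in N}$. The prices are continuous in $u$. Since $\xi$ has a density, $z$ is continuous in $t$, and hence so is the law of $R_z$. The shares of $h$ are continuous in $t$ by Lemma~\ref{lem:shares}(d). So the map is continuous. Moreover $s^h_e(R)\le h(\{e\})\le f(\{e\})$, so \eqref{eq:single} shows that the map sends $[\delta,\delta+\opt]^N$ into itself. Brouwer's theorem gives $u$ with
\begin{equation}\label{eq:fixed}
u_i=\delta+\E\chi_i(R_z)\qquad\text{for all }i.
\end{equation}
Fix this $u$. By Lemma~\ref{lem:price}, the algorithm earns at least $H:=\E h(R_z)$. We derive two inequalities for $H$ in terms of
\[
T_1=\E\,t(W)\qquad\text{and}\qquad T_0=\E\,t(O\setminus W).
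\]

\smallskip\noindent\emph{The value of the active items.}
Let $V=W_1\cup\dots\cup W_J$, as in Lemma~\ref{lem:compare}(b). We have $\E f(V)\ge\gamma\,\E f(W)$. For monotone $f$, this follows from $f(V)\ge f(W_1)$ on the event $J\ge1$. For general $f$, it follows from $f(V)=f(W_1)$ on the event $J=1$, and $f\ge0$. Also $\E\,t(V)\le bT_1$. Both parts of Lemma~\ref{lem:compare}, applied to $h$, together with \eqref{eq:W} give
\begin{equation}\label{eq:one}
H\ \ge\ \E h(V)\ \ge\ \gamma\,\opt-(\lambda\gamma T_0+bT_1)-\gamma n\delta.
\end{equation}

\smallskip\noindent\emph{The deficit.}
We claim that $\E\Delta(V)\le dT_1$. For general $f$, \eqref{eq:W} and $\lambda\ge1$ give $\Delta(V)=0$ when $J\le1$. When $J\ge2$, non-negativity of $f$ gives $\Delta(V)\le\sum_{j\le J}t(W_j)$. The claim follows because $\E[J\,\mathbf 1[J\ge2]]=b-be^{-b}$.

For monotone $f$, let $J\ge1$ and $S\subseteq V$. Some $j\le J$ has $t(S\cap W_j)\ge t(S)/J$. By monotonicity and \eqref{eq:W}, $f(S)\ge f(S\cap W_j)\ge\lambda\,t(S)/J$. Therefore
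\[
\Delta(V)\le(1-\lambda/J)^+\sum_{j\le J}t(W_j).
\]
Given $J$, the right side has expectation $(J-\lambda)^+T_1$. This proves the claim.

Lemma~\ref{lem:compare}, applied to $-\Delta$, now gives $\E\Delta(R_z)\le dT_1$. By \eqref{eq:balance} and \eqref{eq:fixed}, $u(N)\le n\delta+H+dT_1$. The prophet's days are feasible, so (P1) gives $T_0+T_1\le\kappa\,u(N)$. Hence
\begin{equation}\label{eq:two}
T_0+(1-\kappa d)\,T_1\ \le\ \kappa\,(H+n\delta).
\end{equation}

\smallskip\noindent\emph{Combining the bounds.}
By \eqref{eq:two} and the definition of $K$, we have $\lambda\gamma T_0+bT_1\le\kappa K(H+n\delta)$. Substituting in \eqref{eq:one} yields
\[
(1+\kappa K)\,H\ge\gamma\,\opt-(\gamma+\kappa K)\,n\delta.
\]
Since $\gamma\le1$, it follows that $H\ge\rho\,\opt-n\delta=(\rho-\varepsilon)\,\opt$.
\end{proof}

\subsection{Matroid and knapsack constraints}

The matroid prices in the next lemma are those of the weighted principal partition \cite{KP,MNV,ABHM}.

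\begin{lemma}\label{lem:priced}
Every loopless matroid is $1$-priced. Every knapsack constraint with capacity $1$ and sizes $a_i\le1/2$ is $2$-priced.
\end{lemma}
\begin{proof}
Let $M$ be a loopless matroid with rank function $r$. Given $u$, let $y$ minimize $\sum_iy_i^2/u_i$ over $B(r,N)$. Let $\theta_1<\dots<\theta_\ell$ be the distinct values of $y_i/u_i$, and put
\[
L_0=\emptyset,\qquad L_j=\{i:y_i/u_i\le\theta_j\},\qquad N_j=L_j\setminus L_{j-1}.
\]
By Lemma~\ref{lem:level}, $y(L_j)=r(L_j)$. In particular $y(L_1)\ge1$, so $\theta_1>0$. Set $t_i=u_i/y_i$. These prices are continuous in $u$ and equal $1/\theta_j$ on $N_j$. Let $M_j=(M|L_j)/L_{j-1}$, with rank function $r_j$. Let $\cF$ consist of the independent sets of $M_1\oplus\dots\oplus M_\ell$; all of them are independent in $M$.

The vector $t$ is a non-negative combination of the indicator vectors of the sets $L_j$. Every independent set $S$ has $|S\cap L_j|\le r(L_j)=y(L_j)$. Hence $t(S)\le\sum_it_iy_i=u(N)$, which is (P1).

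For (P2), let $C_j=\bl(Z)\cap N_j$. In $M_j$, the set $C_j$ is spanned by $Z\cap N_j$, and $A\cap N_j$ is a basis of $Z\cap N_j$. Thus
\[
y(C_j)=y(C_j\cup L_{j-1})-r(L_{j-1})\le r_j(C_j)\le|A\cap N_j|.
\]
Dividing by $\theta_j$ gives $u(C_j)\le t(A\cap N_j)$. Summing over $j$ gives (P2).

For the knapsack, take $\cF=\cI$ and $t_i=2a_i\,u(N)$. Then (P1) is immediate, and so is (P2) when $\bl(Z)=\emptyset$. If some element is blocked, then $a(Z)>1/2$. A maximal feasible $A\subseteq Z$ either equals $Z$ or has no room for some element. In both cases $a(A)>1/2$, so $t(A)\ge u(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
For $1\le\lambda\le2$ we have $\E(J-\lambda)^+=b-\lambda+e^{-b}(\lambda+b(\lambda-1))$. Apply Theorem~\ref{thm:priced} with the parameters below; $\gamma$, $d$ and $K$ are shown to five decimals.
\begin{center}
\begin{tabular}{|c|l|cc|ccc|c|}
\hline
$\kappa$ & $f$ & $b$ & $\lambda$ & $\gamma$ & $d$ & $K$ & $1/\rho$\\
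\hline
1 & monotone & 1 & 1.85 & 0.63212 & 0.14327 & 1.16942 & $<3.433$\\
1 & general & 0.48 & 1 & 0.29702 & 0.18298 & 0.58750 & $<5.346$\\
2 & monotone & 2/3 & 1.65 & 0.48658 & 0.08629 & 0.80571 & $<5.368$\\
2 & general & 1/3 & 1 & 0.23884 & 0.09449 & 0.41100 & $<7.629$\\
\hline
\end{tabular}
\end{center}
With Lemma~\ref{lem:priced} and a small $\varepsilon$, the first two rows give the claim for matroids.

For a knapsack of capacity $1$, call a day \emph{small} if $a_i\le1/2$, and \emph{large} otherwise. Let $\opt_s$ and $\opt_\ell$ be the prophet's values on the two classes of days. Subadditivity gives $\opt\le\opt_s+\opt_\ell$. On the small days we can earn $(\rho-\varepsilon)\,\opt_s$, with $\rho$ from the last two rows.

At most one large day fits. The large days thus form a single-choice problem with independent values $f(\{X_i\})$, where a fixed threshold earns $\opt_\ell/2$ against the almighty adversary (the rank-one case of \cite[Theorem 1.1]{ABHM}). Choosing in advance the class with the better guarantee gives the ratio $1/(2+1/(\rho-\varepsilon))$. For small $\varepsilon$, this exceeds $1/7.37$ for monotone $f$ and $1/9.63$ for general $f$.
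\end{proof}

\begin{remark}\label{rem:barrier}
No greedy OCRS yields our matroid ratios through the formula $c\,\gamma(b)$. Livanos \cite{Liv} proved that $c\le1/e$ for $b=1$ in rank one, and the bound extends to all $b$. In rank one, a greedy OCRS only chooses a set of permitted elements. Let $x_i=b/n$ for all $i$. If a fraction $\phi$ is permitted, a uniformly random element is unblocked with probability
\[
\phi\,(1-b/n)^{\phi n-1}\le\frac{\phi e^{-b\phi}}{1-b/n}\le\frac{e^{-b}}{1-b/n}.
\]
So a pair $(b,c)$ that is valid for all matroids has $c\le e^{-b}$. Then $c\,\gamma(b)$ is at most $1/4$ for monotone $f$, and at most $1/(2e)<1/5.43$ for general $f$.
\end{remark}

\section{Conclusion}\label{sec:conc}

Online contention resolution loses no more for non-monotone submodular functions than for additive ones, even against the almighty adversary. This removes the factor $4$ from the framework of \cite{CL,QS}. Combined with static prices, the same shares give better ratios for matroids and knapsacks, for both monotone and general functions.

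We do not claim that these competitive ratios are optimal. Can those of Theorem~\ref{thm:matroid} be reached in polynomial time? Our proof uses both the distribution of the prophet's solution and Brouwer's theorem. We also do not know whether prices help for matchings or matroid intersections against the almighty adversary; for these we have not improved the monotone bounds.

\begin{thebibliography}{99}\small
\bibitem{ABHM} H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. Optimal matroid prophets against almighty adversaries and delegation. arXiv:2611.30933.
\bibitem{ASW} M. Adamczyk, M. Sviridenko, and J. Ward. Submodular stochastic probing on matroids. \emph{Math. Oper. Res.}, 41(3), 2016.
\bibitem{AW} M. Adamczyk and M. W{\l}odarczyk. Random order contention resolution schemes. \emph{FOCS}, 2018.
\bibitem{BKNS} N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. \emph{Theory of Computing}, 8, 2012.
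\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. \emph{SODA}, 2014.
\bibitem{CL} C. Chekuri and V. Livanos. On submodular prophet inequalities and correlation gap. arXiv:2107.03662, July 2021.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.}, 43(6), 2014.
\bibitem{Dutta} B. Dutta. The egalitarian solution and reduced game properties in convex games. \emph{Int. J. Game Theory}, 19, 1990.
\bibitem{DR} B. Dutta and D. Ray. A concept of egalitarianism under participation constraints. \emph{Econometrica}, 57(3), 1989.
\bibitem{DFKL} P. D\"utting, M. Feldman, T. Kesselheim, and B. Lucier. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. \emph{SIAM J. Comput.}, 49(3), 2020.
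\bibitem{FMV} U. Feige, V. Mirrokni, and J. Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.}, 40(4), 2011.
\bibitem{FNS} M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. \emph{FOCS}, 2011.
\bibitem{FSZ} M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes. \emph{SODA}, 2016. Theorem numbers refer to arXiv:1508.00142.
\bibitem{Fuj} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5(2), 1980.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem{JV} K. Jain and V. Vazirani. Equitable cost allocations via primal-dual-type algorithms. \emph{STOC}, 2002.
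\bibitem{KP} S. Kalantarzadeh and K. Pashkovich. Simple and almost non-adaptive $\frac12$-approximation for matroid prophet inequalities. arXiv:2607.20269.
\bibitem{KW} R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. \emph{STOC}, 2012.
\bibitem{KS} U. Krengel and L. Sucheston. Semiamarts and finite values. \emph{Bull. Amer. Math. Soc.}, 83(4), 1977.
\bibitem{Liv} V. Livanos. Simple and optimal greedy online contention resolution schemes. arXiv:2111.13253.
\bibitem{MNV} C. MacRury, P. Nuti, and J. Vondr\'ak. Prophet inequalities and online contention resolution for matchoids. arXiv:2609.20939.
\bibitem{QS} F. Qiu and S. Singla. Submodular dominance and applications. arXiv:2207.04957.
\bibitem{RS} A. Rubinstein and S. Singla. Combinatorial prophet inequalities. \emph{SODA}, 2017.
\end{thebibliography}

\appendix

\section{Background on Minimum-Norm Bases}\label{app:shares}

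\begin{proof}[Proof of Lemma~\ref{lem:level}]
The polytope $B(g,R)$ contains the vector of marginal values along any ordering of $R$. It is bounded, since $g(e\mid R-e)\le y_e\le g(\{e\})$. The objective is strictly convex, so its minimizer $y$ is unique. The unique minimizer of a jointly continuous function over a fixed compact set is continuous in the parameter.

Call $S\subseteq R$ \emph{tight} if $y(S)=g(S)$. The sets $\emptyset$ and $R$ are tight. If $S$ and $T$ are tight, then
\[
y(S\cup T)+y(S\cap T)=g(S)+g(T)\ge g(S\cup T)+g(S\cap T),
\]
so $S\cup T$ and $S\cap T$ are tight too. Let $T_e$ be the smallest tight set containing $e$. If $e'\in T_e-e$, we can move a small amount from $y_{e'}$ to $y_e$ without leaving $B(g,R)$. Optimality then forces $y_{e'}/u_{e'}\le y_e/u_e$. So a level set $L$ equals $\bigcup_{e\in L}T_e$, and it is tight.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shares}]
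Let $y=s^g(R)$. Part (a) restates $y\in B(g,R)$.

For (b), every $S\subseteq R$ has $g(S)\ge y(S)\ge-\sum_ey_e^-$. By Lemma~\ref{lem:level} with unit weights, both inequalities are equalities for $S=\{e:y_e\le0\}$.

For (c), let $y'=s^g(R')$ and $\theta=y_e$. Put $L=\{a\in R:y_a\le\theta\}$ and $L'=\{a\in R':y'_a\le\theta\}$. Lemma~\ref{lem:level} gives $y(L)=g(L)$ and $y'(L')=g(L')$. Hence
\[
y'(L\setminus L')\le g(L\cup L')-g(L')\le g(L)-g(L\cap L')\le y(L\setminus L')\le\theta\,|L\setminus L'|.
\]
Every $a\in L\setminus L'$ has $y'_a>\theta$, so $L\setminus L'$ is empty. Since $e\in L$, we get $y'_e\le\theta$.

For (d), note that $B(g-t,R)=B(g,R)-t|_R$. So $s^{g-t}(R)+t|_R$ is the Euclidean projection of $t|_R$ onto $B(g,R)$, which is continuous in $t$.
\end{proof}

\section{Proofs for the Fractional Solution}\label{app:frac}

\subsection{Proof of Lemma~\ref{lem:compare}}

For (a), we change $R(z)$ into $R_z$ one day at a time. Condition on the set $T$ of items from days other than $i$. By submodularity, adding $R(z)\cap U_i$ raises $g$ by at most $\sum_{e\in U_i}z_e\,g(e\mid T)$ in expectation. Adding $R_z\cap U_i$ raises it by exactly this amount.

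For (b), let $S(q)$ contain each element of $S$ independently with probability $q$. We use the following inequality from \cite{FMV}, valid for every set $T$:
\begin{equation}\label{eq:fmv}
\E g(T\cup S(q))\ge(1-q)\,g(T)+q\,g(T\cup S).
\end{equation}
To see it, add the elements of $S\setminus T$ in a fixed order. Each is present with probability $q$, and its marginal value is then at least what it would be if all its predecessors were present.

By Poisson splitting, each set $S\subseteq U$ occurs among $W_1,\dots,W_J$ independently, with probability $q_S=1-\exp(-b\Pr[W=S])$. For one $S$ at a time, replace this all-or-nothing contribution to the union by an independent sample $S(q_S)$. By \eqref{eq:fmv}, the expected value of $g$ does not decrease. At the end the items appear independently, and $e$ appears with probability $1-\prod_{S\ni e}(1-q_S)=z_e$. \qed

\subsection{Proof of Lemma~\ref{lem:mcg}}

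We include the error analysis because $f(\{e\})$ can be much larger than $\opt$ when $D_e$ is small. Let $m=|U|$. By subadditivity and \eqref{eq:single}, $0\le F\le n\,\opt$ on the box $[0,D]$.

\paragraph{Estimation:}
Number the items $e_1,\dots,e_m$ by non-increasing singleton value. For $y\le D$,
\[
F(y)=\sum_{j=1}^m y_{e_j}\prod_{l<j}(1-y_{e_l})\cdot\E f\big(\{e_j\}\cup(R(y)\cap\{e_{j+1},\dots,e_m\})\big).
\]
A sample of the $j$th term lies between $0$ and $mD_{e_j}f(\{e_j\})\le m\,\opt$. By Hoeffding's inequality, polynomially many samples estimate $F(y)$ within $\delta\,\opt$ with high probability. The quantity $D_e\,\partial_eF(y)$ is a difference of two values of $F$ on the box, and $v\le D$ for all $v\in Q$. So we can find $v\in Q$ that maximizes
\[
\ell_y(v)=\sum_e v_e(1-y_e)\,\partial_eF(y)=\sum_ev_e\,\E f(e\mid R(y))
\]
up to an additive error $4m\delta\,\opt$.

\paragraph{The algorithm:}
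Let $\eta=b/T$ for a large integer $T$, and let $y^0=0$. In step $k$, compute such a $v$ for $y^k$, and set $y^{k+1}_e=y^k_e+\eta\,v_e(1-y^k_e)$. Since $Q$ is convex and downward-closed, $y^k\in k\eta\,Q$. Also $y^k_e\le1-(1-\eta)^k$ for every $e$. The output is $z=y^T\in bQ$.

\paragraph{Analysis:}
Lemma 2.2 of \cite{BFNS} states that $\E g(R)\ge(1-p)\,g(\emptyset)$ if $g$ is non-negative and submodular and $R$ contains each element with probability at most $p$. Apply it to $g=f(O\cup\cdot)$, with $R(y^k)$ independent of $O$. For the vector $o=(\Pr[e\in O])_e\in Q$, submodularity gives
\[
\ell_{y^k}(o)\ \ge\ \E f(O\cup R(y^k))-F(y^k)\ \ge\ a_k\,\opt-F(y^k),
\]
where $a_k=(1-\eta)^k$. For monotone $f$, the same holds with $a_k=1$.

On the box, $D_eD_{e'}\,\partial_e\partial_{e'}F$ is an alternating sum of four values of $F$, so its absolute value is at most $2n\,\opt$. The second-order error of one step is thus at most $\eta^2m^2n\,\opt$. With $\zeta=4m\delta+\eta m^2n$, and when all estimates are accurate,
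\[
F(y^{k+1})\ge(1-\eta)F(y^k)+\eta\,(a_k-\zeta)\,\opt.
\]
For general $f$ this gives $F(z)\ge(b(1-\eta)^{T-1}-\zeta)\,\opt$, and
\[
(1-\eta)^{T-1}\ge\exp\Big(-\frac{b-\eta}{1-\eta}\Big)\ge e^{-b}.
\]
For monotone $f$ it gives $F(z)\ge(1-(1-\eta)^T-\zeta)\,\opt\ge(1-e^{-b}-\zeta)\,\opt$.

Choose $1/\delta$, $T$ and the sample sizes polynomially large, so that $\zeta\le\varepsilon/2$ and all estimates are accurate with probability at least $1-\varepsilon/2$. Since $F\ge0$, we obtain $\E F(z)\ge(\gamma(b)-\varepsilon)\,\opt$. \qed

\end{document}
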